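# Minimax Rates for Deep Neural Network Estimation of General Risk Scores with Right Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han et al. (2026) introduced a general risk-set loss for right censored data. For a Lipschitz risk score of $p$ covariates, they bounded the excess risk of a deep neural network estimator at the rate $(\log n/n)^{1/(p+2)}$. We improve the exponent for every loss for which they verified their conditions. Our estimator is a penalized sum of subnetworks with geometrically decreasing output bounds. For $p\ge2$, and up to logarithms, it attains $n^{-2/(p+2)}$ for the hinge loss and all smooth losses, and $n^{-1/p}$ for the rank loss and all Lipschitz losses. No survival model, margin condition or curvature condition is used. For Lipschitz losses, the at-risk probability need not be bounded away from zero. The results extend to Hölder scores of any order, with adaptation to the order. Lower bounds show that the exponents are optimal.

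**Keywords:** deep neural network, minimax rate, non-asymptotic error bound, risk score, survival analysis

## 1. Introduction

A risk score orders patients by how soon they are expected to experience an event. Follow-up often ends before the event is seen, so a score is usually trained by comparing each observed failure with the subjects still at risk. The partial likelihood (Cox, 1972), partial rank criteria (Khan and Tamer, 2007) and the support vector hazards machine (Wang et al., 2016) all work this way.

Deep neural network (DNN) scores were developed by Katzman et al. (2018) and Kvamme et al. (2019), among others. Han et al. (2026) placed the three kinds of criteria in one family, indexed by an outer function $f$ and an inner function $h$. Their Theorem 1 bounds the excess risk of a DNN estimator when the optimal score is Lipschitz and a fraction $a_2>0$ of subjects is at risk at the end of the study. The bound contains the factor $a_2^{-2}$ and gives the rate $(\log n/n)^{1/(p+2)}$ in all three examples. They left open the case of smoother scores and the influence of $(f,h)$ on the optimal rate.

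In this article, we address both questions. For a $\beta$-Hölder score, we obtain the rate $n^{-\alpha(\gamma)}$ up to logarithms, where

$$
\alpha(\gamma)=\min\Big\{\frac12,\ \frac{\gamma\beta}{2(\gamma-1)\beta+p}\Big\}
$$

and $\gamma\in[1,2]$ measures the regularity of the loss. The hinge loss has $\gamma=2$ despite its kink. For $\beta=1$ and $p\geq2$, the exponents compare as follows.

| Loss | Han et al. (2026) | This article | Minimax | $a_2>0$ assumed here |
|---|---|---|---|---|
| Hinge | $1/(p+2)$ | $2/(p+2)$ | yes | no |
| Rank | $1/(p+2)$ | $1/p$ | yes, with ties counted as $1/2$ | yes |
| Partial likelihood | $1/(p+2)$ | $2/(p+2)$ | yes | no |

Four other lines of work are closely related.

(i) Zhong et al. (2022) and Ghosal et al. (2026) obtained nearly minimax rates for deep partial likelihood estimators. They assume a correct proportional hazards model and a positive at-risk probability. For Hölder scores with $p\ge2\beta$, we reach the same exponent without either assumption, and for every smooth loss, convex or not.

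(ii) Clémençon et al. (2008) and Zhou et al. (2023) proved fast rates for pairwise losses under a condition that bounds a variance by the excess risk. We impose no such condition.

(iii) Building the chaining argument of Dudley (1967) into a predictor is an idea of Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). Asadi and Abbe (2020) applied it to network layers. Our penalty follows Barron et al. (1999). The exponents $2\beta/(2\beta+p)$ and $\beta/p$ are familiar from well-specified and misspecified regression (Rakhlin et al., 2017). Leqi et al. (2022) controlled risk functionals through distances between distributions. Our step is a transport inequality for risk-set losses, which makes chaining available even when $h$ jumps or the risk sets vanish.

(iv) Uematsu and Lee (2017) showed that hinge-optimal scores in bipartite ranking can be heavily tied. We use a related invariance to prove that the hinge approximation error is quadratic, up to a logarithm, for every distribution.

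Section 2 defines the estimator. Section 3 states the upper and lower bounds and treats the three examples. Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Estimation Method

We observe $n\ge3$ independent copies of $(X,Y,\Delta)$. Here $X\in\mathcal X=[-a_1,a_1]^p$, $Y=\min(T,C)$ and $\Delta=I(T\le C)$, for a failure time $T$ and a censoring time $C$. A tilde marks an independent copy, and $\tilde E$ and $\tilde P$ integrate over that copy only. Put $S(y)=P(Y\ge y)$. The population and empirical losses of Han et al. (2026) are

$$
PR(g)=E\Big\{\Delta f\Big(\frac{\tilde E[I(\tilde Y\ge Y)h\{g(\tilde X)-g(X)\}]}{S(Y)}\Big)\Big\},
$$

$$
PR_n(g)=\frac1n\sum_{i=1}^n\Delta_i f\Big[\frac{\sum_kI(Y_k\ge Y_i)h\{g(X_k)-g(X_i)\}}{\sum_kI(Y_k\ge Y_i)}\Big].
$$

Both are unchanged when a constant is added to $g$, so we do not center the scores.

Let $\mathcal H_{\mathcal D,\mathcal W,\mathcal B}$ be the class of rectified linear unit (ReLU) networks with at most $\mathcal D$ hidden layers, width at most $\mathcal W$ and supremum norm on $\mathcal X$ at most $\mathcal B$. Set $\mathcal H_{\mathcal D,0,\mathcal B}=\{0\}$ and $J=\lceil\log_2n\rceil$. For a vector of widths $w=(\mathcal W_0,\dots,\mathcal W_J)\in\Omega_n=\{0,\dots,n\}^{J+1}$, define

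$$
\mathcal G_w=\Big\{\sum_{j=0}^Ju_j:\ u_j\in\mathcal H_{\mathcal D,\mathcal W_j,2^{-j}\mathcal B}\Big\},\qquad |w|=\sum_{j=0}^J2^{-j}\mathcal W_j .
$$

Each member of $\mathcal G_w$ is itself a feedforward ReLU network bounded by $2\mathcal B$. We will show that its statistical cost is governed by $|w|$, which can be far smaller than its total width.

When $h$ is discontinuous, we also need to discourage nearly tied scores. Fix $K>0$ and let

$$
\mathcal T_n(g)=\sup_{t_1\le t_2}\Big[\frac1n\sum_{i=1}^nI\{t_1\le g(X_i)\le t_2\}-K(t_2-t_1)\Big].
$$

Given a nonempty set $\Omega\subset\Omega_n$, let $(\hat w,\hat g)$ minimize, to within $1/n$,

$$
PR_n(g)+\lambda_1|w|+\lambda_2\mathcal T_n(g)\qquad\text{over } w\in\Omega,\ g\in\mathcal G_w. \tag{1}
$$

The choice $\Omega=\{(\mathcal W,0,\dots,0)\}$ and $\lambda_2=0$ gives the estimator of Han et al. (2026).

## 3. Theoretical Results and Examples

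Let $a_2\in[0,1]$ be any number with $S(Y)\ge a_2$ almost surely. The value $a_2=0$ is always allowed. Put

$$
\ell_n=1+\log\min(n,1/a_2).
$$

Throughout, $f$ is Lipschitz on the convex hull of $h([-4\mathcal B,4\mathcal B])$. Regularity conditions on $f$ refer to that interval, and those on $h$ refer to $[-4\mathcal B,4\mathcal B]$. Each result uses some of the following conditions.

**(A1)** The function $h$ is Lipschitz.

**(A2)** The function $h$ is nondecreasing, and $a_2>0$.

**(A3)** The score $g^*$ minimizes $PR$ over the continuous functions on $\mathcal X$. Its partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $a_3$. Those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $a_3$.

**(A4)** $\mathcal D\ge63\lceil\beta\rceil^2+2p+1$ and $\mathcal B\ge2a_3+9$.

**(A5)** The variable $g^*(X)$ has a density bounded by $a_4\le K$.

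Conditions (A1) and (A2) are alternatives. Together they include both cases in which Han et al. (2026) verified their covering condition. With $\beta=1$, (A3) is their assumption on $g^*$. Condition (A5) is used only with (A2), and it also appears in their result for the rank loss. The law of $Y$ may have atoms and unbounded support.

**Theorem 1** *Assume (A1) or (A2). There is a constant $c_0$, depending only on $f,h,\mathcal B,p$ and, under (A2), on $K$ and $a_2$, with the following property. Let*

$$
\lambda_1\ge c_0\ell_n\mathcal D\sqrt{\log(\mathcal Dn)/n},
$$

*and let $\lambda_2=0$ under (A1) and $\lambda_2\ge c_0$ under (A2). Then, with probability at least $1-1/n$,*

$$
PR(\hat g)\le\inf_{w\in\Omega,\ g\in\mathcal G_w}\{PR(g)+2\lambda_1|w|+2\lambda_2\mathcal T_n(g)\}+c_0\ell_n\frac{(\log n)^{3/2}}{\sqrt n}.
$$

For the original estimator and Lipschitz $h$, Theorem 1 already replaces $a_2^{-2}$ by $\ell_n\le1+\log n$. Using all the widths improves the exponent as well.

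**Theorem 2** *Assume (A3) and (A4). Take $\Omega=\Omega_n$ and the smallest $\lambda_1,\lambda_2$ allowed in Theorem 1. With probability at least $1-2/n$,*

$$
PR(\hat g)-PR(g^*)\le c_1\ell_n(\log n)^{5/2}\,n^{-\alpha(\gamma)} \tag{2}
$$

*in each of the following cases:*

*(i) $\gamma=1$, and (A1) holds;*

*(ii) $\gamma\in(1,2]$, and $f$ and $h$ have derivatives that are Hölder continuous with exponent $\gamma-1$;*

*(iii) $\gamma=2$, $f(t)=t$ and $h(t)=[a+t]_+$ with $a>0$;*

*(iv) $\gamma=1$, and (A2) and (A5) hold.*

*The constant $c_1$ depends only on $f,h,\gamma,\mathcal B,\mathcal D,\beta,p,a_1,a_3$ and, in case (iv), on $K$ and $a_2$.*

The estimator does not use $\gamma$, and it uses $\beta$ only through the lower bound on the depth. It therefore adapts to every smoothness order below a chosen level.

For the lower bounds, let $\mathcal P$ be the set of laws under which $T$ and $C$ are independent given $X$, $Y\le2$, $P(Y=2)\ge1/3$, and (A3) holds. For the rank loss, we also require (A5). These laws satisfy the positivity condition of Han et al. (2026). Define

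$$
\mathcal R_n=\inf_{\bar g}\sup_{\mathcal P}E\{PR(\bar g)-PR(g^*)\},
$$

where the infimum is over all estimators.

**Theorem 3** *Let $a_3$ and $a_4$ be sufficiently large constants. There is $c_2>0$ such that $\mathcal R_n\ge c_2n^{-\alpha(\gamma)}$ for all large $n$ in each of the following cases:*

*(i) $f(t)=t$, $h(t)=[a+t]_+$ and $\gamma=2$;*

*(ii) $f(t)=t$, $h(t)=I(t>0)+I(t=0)/2$ and $\gamma=1$;*

*(iii) $f=\log$, $h=\exp$, $\gamma=2$ and $p\ge2\beta$;*

*(iv) $f(t)=t$, $h(t)=t+|t|^\gamma$, $\gamma\in(1,2]$ and $p\ge2\beta$.*

Part (iv) shows that every intermediate exponent occurs. Letting $\gamma\downarrow1$, and using part (i) when $p<2\beta$, also shows that no exponent above $\alpha(1)$ is valid for all Lipschitz $h$.

On $\mathcal P$ we may take $\ell_n\le1+\log3$. The exceptional event in Theorem 2 adds $O(1/n)$ to the expected excess risk. Theorems 2 and 3 therefore give the following three corollaries, where $\lesssim$ denotes inequality up to a constant factor.

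*Example 1.* The loss of Wang et al. (2016) has $f(t)=t$ and $h(t)=[a+t]_+$. We make no assumption on how much probability the difference $g^*(\tilde X)-g^*(X)$ places near the kink.

**Corollary 4** *For the hinge loss and all $\beta,p$, let $\alpha=\min\{1/2,\,2\beta/(2\beta+p)\}$. Then $n^{-\alpha}\lesssim\mathcal R_n\lesssim(\log n)^{5/2}n^{-\alpha}$.*

*Example 2.* The rank loss of Han et al. (2026) has $f(t)=t$ and $h(t)=I(t>0)$. Theorem 2(iv) applies to it. With that convention, however, every constant score has zero loss. The minimax question is meaningful only when ties are charged, so we give them the usual weight $1/2$.

**Corollary 5** *For the rank loss with ties counted as $1/2$ and all $\beta,p$, let $\alpha=\min\{1/2,\,\beta/p\}$. Then $n^{-\alpha}\lesssim\mathcal R_n\lesssim(\log n)^{5/2}n^{-\alpha}$.*

*Example 3.* The partial likelihood has $f=\log$ and $h=\exp$. Here $g^*$ is the best score for this loss, whether or not the hazards are proportional.

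**Corollary 6** *For the partial likelihood and $p\ge2\beta$, let $\alpha=2\beta/(2\beta+p)$. Then $n^{-\alpha}\lesssim\mathcal R_n\lesssim(\log n)^{5/2}n^{-\alpha}$.*

**Remark 7** *In Corollaries 4 and 6, all restrictions on the law other than (A3) can be removed. Taking $a_2=0$ in (2) costs only one more factor of $\log n$.*

## 4. Discussion

The optimal rate for a general risk score depends on the loss. When $p>2\beta$, the hinge loss and the partial likelihood share one exponent, and the rank loss has a strictly smaller one.

Several limitations remain. The faster rates are proved for the penalized estimator (1), and we do not claim them for unpenalized minimization over a single class $\mathcal H_{\mathcal D,\mathcal W,\mathcal B}$. The upper and lower bounds differ by logarithms. For the partial likelihood with $p<2\beta$, curvature gives rates faster than $n^{-1/2}$ under a correct model (Zhong et al., 2022), and our bound does not exploit this. We have not determined the rate of the rank loss when $a_2=0$. Finally, the theory concerns near-global minimizers, and we have not studied numerical performance.

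## Appendix A. Technical proofs

Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ have the dependence allowed in the theorem being proved.

### A.1 Preliminary Lemmas

For every law of $Y$, we have $P\{S(Y)\le t\}\le t$. With $b_n=\max(1/n,a_2)$, it follows that

$$
E\frac1{\max\{S(Y),b_n\}}\le\ell_n,\qquad P\{S(Y)<b_n\}\le\frac1n,\qquad E\min\Big\{1,\frac{\delta}{S(Y)}\Big\}\le\ell_n\delta\quad(\delta\ge1/n). \tag{3}
$$

We first change the time scale. Let $\bar S(y)=P(Y>y)+P(Y=y)/2$, $z(y)=-\log\bar S(y)$ and $Z=z(Y)$. Then $Z$ is finite almost surely, and $e^{-Z}\le S(Y)\le2e^{-Z}$. For $y<y'$,

$$
P(y\le Y\le y')\le2\{\bar S(y)-\bar S(y')\}. \tag{4}
$$

Thus the countably many nondegenerate intervals on which $z$ is constant have probability zero. We may therefore replace $Y$ by $Z$ in $PR$ and, almost surely, in $PR_n$.

Suppose that $z_1,z_2$ lie in the range of $z$ and that $d=|z_1-z_2|\in(0,1]$. The preimage of $[z_1-2d,z_1+2d]$ is a nondegenerate interval. Exhausting it by closed intervals and using (4) gives

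$$
P(|Z-z_1|\le2d)\le2e^{-z_1}(e^{2d}-e^{-2d})\le15\,d\,e^{-z_1}. \tag{5}
$$

On $[0,\infty)\times\{0,1\}\times[-2\mathcal B,2\mathcal B]$, use the metric $\varrho(v,v^\circ)=\min(1,\|v-v^\circ\|_1)$. Let $\omega_n(g)$ be the Wasserstein distance between the law of $(Z,\Delta,g(X))$ and its empirical law, that is, the infimum of $E\varrho$ over their couplings.

**Lemma 8** *Almost surely, for all measurable $g$ with $\|g\|_\infty\le2\mathcal B$,*

$$
|PR_n(g)-PR(g)|\lesssim
\begin{cases}
\ell_n\{\omega_n(g)+1/n\}&\text{under (A1)},\\
\omega_n(g)+1/n+\mathcal T_n(g)&\text{under (A2)}.
\end{cases}
$$

**Proof** Fix the sample and put $\delta=\omega_n(g)+1/n$. Couple a population draw $(Z,\Delta,G)$ with an empirical draw $(Z^\circ,\Delta^\circ,G^\circ)$ so that $E\varrho\le\delta$. Write $d=|Z-Z^\circ|$ and $\nu=|G-G^\circ|$. Then

$$
E\min(d,1)\le\delta,\qquad P(\Delta\ne\Delta^\circ)\le\delta,\qquad E\nu\le(1+4\mathcal B)\delta .
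$$

Take an independent copy of the whole coupling. Let $R=\{\tilde Z\ge Z\}$, $R^\circ=\{\tilde Z^\circ\ge Z^\circ\}$ and $s=\tilde P(R)$. The variable $s$ has the law of $S(Y)$, and $s\ge e^{-Z}$. Define

$$
A=\tilde E\{h(\tilde G-G)\mid R\},\quad A^\dagger=\tilde E\{h(\tilde G^\circ-G^\circ)\mid R\},\quad A^\circ=\tilde E\{h(\tilde G^\circ-G^\circ)\mid R^\circ\}.
$$

We have $PR(g)=E\{\Delta f(A)\}$ and $PR_n(g)=E\{\Delta^\circ f(A^\circ)\}$. Hence

$$
|PR_n(g)-PR(g)|\lesssim\delta+E|A^\dagger-A^\circ|+E|A-A^\dagger|. \tag{6}
$$

*Changing the risk set.* The total variation distance between $\tilde P(\cdot\mid R)$ and $\tilde P(\cdot\mid R^\circ)$ equals $1-\tilde P(R\cap R^\circ)/\max\{\tilde P(R),\tilde P(R^\circ)\}$. Therefore

$$
|A^\dagger-A^\circ|\le2\|h\|_\infty\min\{1,\tilde P(R\triangle R^\circ)/s\}.
$$

On $R\triangle R^\circ$, we have $|\tilde Z-Z|\le d+\tilde d$ and $d+\tilde d>0$. This event is thus covered by the four events

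$$
\{d>1\},\qquad\{\tilde d>1\},\qquad\{0<d\le1,\ |\tilde Z-Z|\le2d\},\qquad\{0<\tilde d\le1,\ |\tilde Z-Z|\le2\tilde d\}.
$$

Consider their contributions to $E\min\{1,\tilde P(R\triangle R^\circ)/s\}$. The first contributes at most $\delta$. The second contributes at most $\ell_n\delta$, by (3). The third contributes at most $15\delta$, by (5) and $s\ge e^{-Z}$. On the fourth, $1/s\le e^{2+\tilde Z}$. Conditioning on the copy and applying (5) bounds its contribution by $15e^2\delta$. So $E|A^\dagger-A^\circ|\lesssim\ell_n\delta$.

*Changing the scores.* Under (A1), $|A-A^\dagger|\lesssim\nu+\min(1,\delta/s)$. By (3), its mean is $\lesssim\ell_n\delta$, which proves the first claim.

Under (A2), $E|A-A^\dagger|\le a_2^{-1}E|h(\tilde G-G)-h(\tilde G^\circ-G^\circ)|$. Suppose that $P(t_1\le G^\circ\le t_2)\le K(t_2-t_1)+\tau$ for all $t_1\le t_2$. We claim that

$$
E|h(\tilde G-G)-h(\tilde G^\circ-G^\circ)|\le4\|h\|_\infty(4K\,E\nu+\tau). \tag{7}
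$$

Up to an additive constant, $h(t)$ is the integral of $I\{h(t)>r\}$ over an interval of values $r$ of length at most $2\|h\|_\infty$. Each integrand is the indicator of a half-line, with endpoint $t_r$ say. If it differs at the two arguments, then

$$
|\tilde G^\circ-G^\circ-t_r|\le2\max(\nu,\tilde\nu).
$$

Conditioning on $(G,G^\circ)$ gives $P(|\tilde G^\circ-G^\circ-t_r|\le2\nu)\le4KE\nu+\tau$. Conditioning on the copy gives the same bound with $\tilde\nu$. This proves (7).

Apply (7) with $\tau=\mathcal T_n(g)$ and substitute into (6). Since $\ell_n\le1+\log(1/a_2)$, the second claim follows. ∎

**Lemma 9** *With probability at least $1-1/n$, for all $w\in\Omega_n$ and $g\in\mathcal G_w$,*

$$
\omega_n(g)\lesssim n^{-1/2}\big\{\mathcal D|w|\sqrt{\log(\mathcal Dn)}+(\log n)^{3/2}\big\}.
$$

**Proof** Fix $w$ and put $V_j=\mathcal D^2\mathcal W_j^2\log(\mathcal Dn)$. A ReLU architecture of depth $\mathcal D$ with $\mathcal S$ parameters has pseudo-dimension $O(\mathcal D\mathcal S\log\mathcal S)$ (Bartlett et al., 2019). For the $j$th subnetwork this is $O(V_j)$. A class of pseudo-dimension $V\ge1$ bounded by $b$ has $L_2(P_n)$ entropy $O\{V\log(2/\theta)\}$ at radius $\theta b$, for $0<\theta\le1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

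Given an integer $m\ge0$, discard the subnetworks with $j>m$, and cover each remaining one with $\theta=4^{j-m}$. This covers $\mathcal G_w$ at radius $3\mathcal B2^{-m}$, with entropy $\lesssim\sum_{j\le\min(m,J)}V_j(m-j+1)$. Writing $N$ for covering numbers, we obtain

$$
\int_0^\infty\sqrt{\log N(t,\mathcal G_w,L_2(P_n))}\,dt\lesssim\sum_{j=0}^J\sum_{m\ge j}2^{-m}\sqrt{V_j(m-j+1)}\lesssim\mathcal D|w|\sqrt{\log(\mathcal Dn)}. \tag{8}
$$

By Kantorovich–Rubinstein duality,

$$
U_w:=\sup_{g\in\mathcal G_w}\omega_n(g)=\sup_{g\in\mathcal G_w,\ \zeta\in\Phi}(P_n-P)\zeta(Z,\Delta,g(X)),
$$

where $\Phi$ consists of the $[0,1]$-valued functions that are 1-Lipschitz for $\varrho$. Replacing $Z$ by $\min(Z,\log n)$ changes $EU_w$ by at most $2P(Z>\log n)\le4/n$.

The truncated domain is covered by $O(\log n)$ unit squares. On each square, bounded 1-Lipschitz functions have supremum-norm entropy $O(t^{-2})$ at radius $t$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So $\Phi$ has entropy $O(t^{-2}\log n)$. Covers of $\Phi$ and $\mathcal G_w$ at radius $t$ give a cover of the composed class $\mathcal F$ at radius $2t$. Symmetrization, Dudley's bound and (8) yield

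$$
EU_w\lesssim n^{-1/2}+n^{-1/2}E\int_{n^{-1/2}}^1\sqrt{\log N(t,\mathcal F,L_2(P_n))}\,dt\lesssim n^{-1/2}\big\{\mathcal D|w|\sqrt{\log(\mathcal Dn)}+(\log n)^{3/2}\big\}.
$$

Changing one observation changes $U_w$ by at most $1/n$. The bounded difference inequality gives $P\{U_w>EU_w+\sqrt{t/(2n)}\}\le e^{-t}$. Take $t=\log n+(J+1)\log(n+1)\lesssim(\log n)^2$ and sum over $w\in\Omega_n$. ∎

### A.2 Proof of Theorem 1

Write $\mathrm{pen}(w,g)=\lambda_1|w|+\lambda_2\mathcal T_n(g)$. For $c_0$ large enough, Lemmas 8 and 9 show that, with probability at least $1-1/n$,

$$
|PR_n(g)-PR(g)|\le\mathrm{pen}(w,g)+r_n\qquad\text{for all }w\in\Omega_n,\ g\in\mathcal G_w,
$$

where $r_n\lesssim\ell_n(\log n)^{3/2}/\sqrt n$. For any $w\in\Omega$ and $g\in\mathcal G_w$, we then have

$$
\begin{aligned}
PR(\hat g)&\le PR_n(\hat g)+\mathrm{pen}(\hat w,\hat g)+r_n\\
&\le PR_n(g)+\mathrm{pen}(w,g)+r_n+1/n\\
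&\le PR(g)+2\,\mathrm{pen}(w,g)+2r_n+1/n.
\end{aligned}
$$

Taking the infimum completes the proof. ∎

### A.3 Proof of Theorem 2

The hinge loss requires the following lemma. It replaces $g^*$ by another minimizer that is stable under approximation.

**Lemma 10** *Let $f(t)=t$ and $h(t)=[a+t]_+$, and let $g^*$ minimize $PR$ over continuous functions. For each $\epsilon\in[1/n,1]$, there is a continuous piecewise linear function $\varphi$ with $\varphi(0)=0$, slopes in $\{0,2\}$, and knots on a grid of spacing $\asymp\epsilon$, such that*

$$
PR(\varphi\circ g)-PR(g^*)\lesssim\ell_n\epsilon^2
$$

*for every continuous $g$ with $\|g-g^*\|_\infty\le\epsilon$.*

**Proof** Divide the circle $\mathbb R/a\mathbb Z$ into $k=2\lceil a/(2\epsilon)\rceil$ equal arcs, so that $a/k\asymp\epsilon$. The closed $\epsilon$-neighborhoods of the arcs have bounded overlap. Hence we can select $k/2$ arcs whose neighborhoods each have probability $O(\epsilon)$ under the law of $g^*(X)$ modulo $a$. Call their lifts to $\mathbb R$ the selected intervals. Let $\varphi$ have slope 2 on the selected intervals and slope 0 elsewhere, with $\varphi(0)=0$.

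Both $\varphi$ and $\psi(t)=2t-\varphi(t)$ are nondecreasing and commute with translation by $a$. So the three numbers $t'-t$, $\varphi(t')-\varphi(t)$ and $\psi(t')-\psi(t)$ are either all at least $-a$ or all at most $-a$. Since $h$ is affine on each of these half-lines,

$$
PR(\varphi\circ g^*)+PR(\psi\circ g^*)=2PR(g^*).
$$

Each term on the left is at least $PR(g^*)$. Therefore $g^\varphi=\varphi\circ g^*$ is also a minimizer.

Let $L$ be the closed $\epsilon$-neighborhood of the union of the selected intervals. For every $t\in\mathbb R$,

$$
P\{g^*(X)\in L,\ |g^\varphi(X)-t|\le4\epsilon\}\lesssim\epsilon. \tag{9}
$$

Indeed, on this event $g^*(X)$ is within $\epsilon$ of a selected interval whose image under $\varphi$ meets $[t-6\epsilon,t+6\epsilon]$. These images have length $2a/k$ and disjoint interiors, so only a bounded number of intervals qualify. The neighborhood of each has probability $O(\epsilon)$.

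Put $v=\varphi\circ g-g^\varphi$. Then $|v|\le2\epsilon$, and $v(x)=0$ unless $g^*(x)\in L$. Also,

$$
h(t+u)+h(t-u)-2h(t)\le|u|\,I(|t+a|\le|u|).
$$

Using $PR(g^\varphi-v)\ge PR(g^\varphi)=PR(g^*)$, we get

$$
PR(\varphi\circ g)-PR(g^*)\le PR(g^\varphi+v)+PR(g^\varphi-v)-2PR(g^\varphi)\le4\epsilon\,E\frac{I(F)I(\tilde Y\ge Y)}{S(Y)}.
$$

Here $F$ is the event that $|g^\varphi(\tilde X)-g^\varphi(X)+a|\le4\epsilon$ and at least one of $g^*(X),g^*(\tilde X)$ lies in $L$.

By (3), the event $S(Y)<b_n$ contributes at most $1/n\le\epsilon$ to the last expectation. Off this event, and when $\tilde Y\ge Y$,

$$
\frac1{S(Y)}=\frac1{\max\{S(Y),b_n\}}\le\frac1{\max\{S(\tilde Y),b_n\}}.
$$

For the part of $F$ with $g^*(\tilde X)\in L$, use the middle expression and condition on $(X,Y)$. For the part with $g^*(X)\in L$, use the last expression and condition on $(\tilde X,\tilde Y)$. By (9) and (3), each part contributes $O(\ell_n\epsilon)$. ∎

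We now prove Theorem 2. The excess risk is bounded, so we may assume that $n$ is large. Let

$$
\kappa=\max\Big\{1,\frac p{2\beta}\Big\},\qquad m=\Big\lfloor\frac{\log_2n}{2(\gamma+\kappa-1)}\Big\rfloor,\qquad\epsilon=2^{-m}.
$$

Then $2^{\kappa m}\le\sqrt n$ and

$$
\epsilon^\gamma\asymp\epsilon^{1-\kappa}n^{-1/2}\asymp n^{-\alpha(\gamma)}. \tag{10}
$$

We use Corollary 3.1 of Jiao et al. (2023), with their $M=1$ and the cube rescaled. It states that under (A3), for each integer $N\ge1$, some ReLU network of depth $63\lceil\beta\rceil^2+2p$ and width $O\{N\log(8N)\}$ approximates $g^*$ uniformly to within $O(N^{-2\beta/p})$. Thus there are networks $g_j$ of this depth and of width $O\{(j+1)2^{\kappa j}\}$ with $\|g_j-g^*\|_\infty\le2^{-j}$.

In cases (i), (ii) and (iv), set $q_j=g_j$ for $0\le j\le m$.

In case (iii), take $\varphi$ from Lemma 10. Let $\varphi_m=\varphi$, and for $j<m$ let $\varphi_j$ be the linear interpolant of $\varphi$ on $2^{-j}\mathbb Z$. On $[-a_3-1,a_3+1]$, the function $\varphi_j$ is a ReLU network with one hidden layer of width $O(2^j)$. Set $q_j=\varphi_j\circ g_j$. Then $\|q_j-\varphi\circ g^*\|_\infty\le3\cdot2^{-j}$.

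In all cases, write $q_m=q_0+\sum_{j=1}^m(q_j-q_{j-1})$. We have $\|q_0\|_\infty\le2a_3+3$ and $\|q_j-q_{j-1}\|_\infty\le9\cdot2^{-j}$. By (A4), $q_m\in\mathcal G_w$, where $\mathcal W_j\lesssim(j+1)2^{\kappa j}$ for $j\le m$ and $\mathcal W_j=0$ for $j>m$. For large $n$, this $w$ belongs to $\Omega_n$, and

$$
\lambda_1|w|\lesssim\ell_n(\log n)^{5/2}\epsilon^{1-\kappa}n^{-1/2}. \tag{11}
$$

It remains to bound $PR(q_m)-PR(g^*)$ and, in case (iv), $\mathcal T_n(q_m)$.

(i) Since $f$ and $h$ are Lipschitz, the difference is $O(\epsilon)$.

(ii) Let $g_{(t)}=g^*+t(q_m-g^*)$ for $|t|\le1$, and let $A(t)=\tilde E[h\{g_{(t)}(\tilde X)-g_{(t)}(X)\}\mid\tilde Y\ge Y]$. Uniformly in $(X,Y)$,

$$
|\dot A(t)|\lesssim\epsilon,\qquad|\dot A(t)-\dot A(0)|\lesssim\epsilon^\gamma,\qquad|\dot f\{A(t)\}-\dot f\{A(0)\}|\lesssim\epsilon^{\gamma-1}.
$$

So the derivative of $t\mapsto PR(g_{(t)})$ varies by $O(\epsilon^\gamma)$ on $[-1,1]$. It vanishes at $0$ by (A3). The difference is therefore $O(\epsilon^\gamma)$.

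(iii) Lemma 10 gives $O(\ell_n\epsilon^2)$.

(iv) Apply (7) with $(G,G^\circ)=(q_m(X),g^*(X))$ and $\tau=0$. As $S(Y)\ge a_2$, the difference is $O(\epsilon)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-1/n$, the empirical distribution function of $g^*(X)$ is uniformly within $\sqrt{\log n/n}$ of the true one. On this event, (A5) gives $\mathcal T_n(q_m)\le2K\epsilon+2\sqrt{\log n/n}$.

Substituting these bounds, (10) and (11) into Theorem 1 proves (2). ∎

### A.4 Proof of Theorem 3

We use the classical two-point and hypercube methods (Tsybakov, 2009, Chapter 2). Except in the last step, take $C=2$, $T\in\{1,3\}$ and $P(T=1\mid X=x)=\eta(x)\in[1/14,1/2]$. Then $P(Y=2)\ge1/2$ and

$$
PR(g)=E\big[\eta(X)f\big(\tilde Eh\{g(\tilde X)-g(X)\}\big)\big]. \tag{12}
$$

Two Bernoulli laws whose parameters lie in this range and differ by $\theta$ have Kullback–Leibler divergence at most $16\theta^2$.

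We also use a standard interpolation fact. Suppose that some points are $\epsilon^{1/\beta}$-separated in the maximum norm, with $\epsilon\le1$. Any values in $[-2\epsilon,2\epsilon]$ at these points can be interpolated by a sum of disjoint rescaled smooth bumps whose $\beta$-Hölder norm is bounded independently of $\epsilon$.

**Lemma 11** *Let a fixed law of $X$ have $k$ groups of $m$ pairs of atoms, all distinct and each of mass $q$. Give each pair $r$ an independent uniform sign $\sigma_r$. Suppose that $\sigma_r$ affects $\eta$ only on pair $r$, and changes it by at most $\theta$, where $nq\theta^2\le1/128$. Let $\pi_r$ be the smaller of the two posterior probabilities of $\sigma_r$. With probability at least $1-k(e^{-2nqm/3}+e^{-m/8})$, the average of $\pi_r$ in every group is at least $1/8$.*

**Proof** Let $N_r$ count the observations in pair $r$. By Chernoff's bound, a given group has at most $4nqm$ observations, except with probability $e^{-2nqm/3}$. Given the covariates, the $\pi_r$ are independent and lie in $[0,1/2]$. By Pinsker's inequality, their conditional means are at least $\{1-(8N_r\theta^2)^{1/2}\}/2$. When the count bound holds, Jensen's inequality shows that these means average at least $1/4$ over the group. Hoeffding's inequality and a union bound finish the proof. ∎

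**Step 1: the bound $n^{-1/2}$ in (i) and (ii).** Let $\eta_\sigma(x)=\{1+\sigma\theta\,\mathrm{sgn}(x_1)\}/4$, where $\sigma=\pm1$ and $\theta=n^{-1/2}/4$. The two sample laws have total variation distance at most $1/2$.

For the hinge loss, let $X$ be uniform on the two points $x^\pm=(\pm a_1,0,\dots,0)$, and put $d=g(x^+)-g(x^-)$. Up to a constant, (12) equals

$$
\{(1+\sigma\theta)h(-d)+(1-\sigma\theta)h(d)\}/16 .
$$

This is minimized at $d=\sigma a$, which a linear score attains. Since $h(d)+h(-d)\ge2a$, the two excess risks of any $g$ sum to at least $a\theta/4$.

For the rank loss, let $X$ be uniform on $\mathcal X$. Since $h(t)+h(-t)=1$, the two risks of any $g$ sum to $1/4$. Each is at least $E\min\{\eta_\sigma(X),\eta_\sigma(\tilde X)\}/2=1/8-\theta/16$, with equality at $g^*(x)=\sigma x_1$. The excess risks therefore sum to $\theta/8$.

In both cases the two-point bound gives $\mathcal R_n\gtrsim n^{-1/2}$. This proves (i) and (ii) when $p\le2\beta$.

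**Step 2: parts (iii) and (iv).** Let $\epsilon=cn^{-\beta/\{2(\gamma-1)\beta+p\}}$ with $c$ small. Let $X$ be uniform on $m\asymp\epsilon^{-p/\beta}$ pairs of $\epsilon^{1/\beta}$-separated points. The sign $\sigma_r$ decides which point of pair $r$ is high and which is low. Put $(g^*,\eta)=(0,1/4)$ at low points and $(g^*,\eta)=(\epsilon,\rho/4)$ at high points. Here $\rho=e^\epsilon$ in (iii) and $\rho=\dot h(\epsilon)/\dot h(-\epsilon)$ in (iv). For a score $g$, call a pair misordered if $g(\text{high})\le g(\text{low})$, and let $F$ be the fraction of misordered pairs.

In (iii), let $Q_g$ have density proportional to $e^g$ with respect to the law of $X$. Then (12) gives

$$
PR(g)-PR(g^*)=E\{\eta(X)\}\,\mathrm{KL}(Q_{g^*}\|Q_g).
$$

Thus $g^*$ is a minimizer. Each misordered pair contributes at least $\tanh(\epsilon/2)/m$ to the $L_1$ distance between the two laws. By Pinsker's inequality, the excess risk is $\gtrsim\epsilon^2F^2$.

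In (iv), the choice of $\rho$ makes the gradient of the convex function (12) vanish at $g^*$. So $g^*$ is a minimizer, and the excess risk is the $\eta$-weighted mean of the nonnegative remainders $h(t)-h(t^*)-\dot h(t^*)(t-t^*)$. Here $t$ and $t^*$ are the score differences under $g$ and $g^*$. If pairs $r$ and $r'$ are both misordered, then $g(\text{high}_r)\le g(\text{low}_{r'})$ or $g(\text{high}_{r'})\le g(\text{low}_r)$. So at least $(Fm)^2/2$ combinations of a low and a high point have $t\le0$ and $t^*=\epsilon$. Each has remainder at least $(\gamma-1)\epsilon^\gamma$. The excess risk is therefore $\gtrsim\epsilon^\gamma F^2$.

For small $c$, Lemma 11 applies with $k=1$, $q=1/(2m)$ and $\theta\lesssim\epsilon^{\gamma-1}$. For any estimator, the posterior mean of $F$ is at least the average of the $\pi_r$. Hence $EF^2\gtrsim1$, and $\mathcal R_n\gtrsim\epsilon^\gamma$.

**Step 3: part (i) when $p>2\beta$.** Let $k=\lceil c^{-1}n^{\beta/(2\beta+p)}\rceil$ with $c$ small, and put $\epsilon=a/k$ and $s=\epsilon^{1/\beta}$. Consider the slabs

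$$
\{x\in\mathcal X:\ |3ax_1/a_1-i\epsilon|\le\epsilon\},\qquad0\le i<2k.
$$

We can choose $2m+1$ points in each slab, with $m\asymp\epsilon^{1-p/\beta}$, so that all chosen points are $s$-separated. To see this, choose them greedily. Only $O\{m(1+s/\epsilon)\}$ earlier points can lie within $s$ of a given slab. Each excludes a volume $O\{s^{p-1}\min(s,\epsilon)\}$ from it. The excluded volume is thus $O(ms^p)$, which is less than the volume of the slab when $ms^p/\epsilon$ is a small constant.

In slab $i$, call one point the anchor and give it level $i$. For $i<k$, split the other $2m$ points into pairs, which form group $i$. In each such pair, $\sigma_r$ decides which point has level $i$ and which has level $i+1$. For $i\ge k$, keep only the anchor. Give each paired point mass $q=1/(8km)$, and give the anchors the masses that make every level have mass $1/(2k)$. The anchor masses are at least $1/(4k)$ and do not depend on the signs.

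Let $g^*=i\epsilon$ at level $i$. Adding bumps to $3ax_1/a_1$ extends $g^*$ to $\mathcal X$ with bounded Hölder norm.

We next choose $\eta$ so that $g^*$ is a minimizer. Let

$$
\xi_{ij}=I(j-i>-k)+I(j-i=-k)/2,
$$

which is a subgradient of $h$ at $(j-i)\epsilon$. The Markov chain on the levels with jump rates $\xi_{ij}$ is irreducible. So there are positive numbers $\eta_i$ with $\sum_i\eta_i=k/2$ and

$$
\eta_iR_i=N_i,\qquad\text{where}\quad R_i=\sum_j\xi_{ij},\quad N_i=\sum_j\eta_j\xi_{ji}. \tag{13}
$$

Set $\eta=\eta_i$ at level $i$.

We have $R_i=2k$ for $i<k$ and $R_i=3k-i-1/2$ for $i\ge k$. Since $N_i\le k/2$, all $\eta_i$ are at most $1/2$. For $i\ge k$, we have $N_i=k/2$, so $\eta_i\ge1/4$ and

$$
\sum_{i\ge k}\eta_i=\frac k2\sum_{r=k}^{2k-1}\frac1{r+1/2}\le\frac k2\log2 .
$$

For $i<k$, we have $N_i\ge\sum_{j<k}\eta_j$, so $\eta_i\ge(1-\log2)/4>1/14$. Finally, $|N_{i+1}-N_i|\le1/2$ and $|R_{i+1}-R_i|\le1$, which gives $|\eta_{i+1}-\eta_i|\le1/k$.

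Expand (12) around $g^*$ using the subgradients $\xi_{ij}$. The linear term vanishes by (13), and all remainders are nonnegative. Hence $g^*$ is a minimizer. Keeping only the remainders at the kink gives

$$
PR(g)-PR(g^*)\ge\frac1{28}\sum_{\mathrm{level}(x)=\mathrm{level}(x')+k}P(X=x)P(X=x')\,|a+g(x')-g(x)|. \tag{14}
$$

Let $g$ be any estimator, and let $u_i$ be its value at anchor $i$. Put $t_i=u_{i+k}-a$ for $i<k$, and $t_k=u_0+a$. A paired point $x$ at level $i$, together with the anchor $k$ levels away, contributes at least $q|g(x)-t_i|/(4k)$ to the sum in (14). By the triangle inequality, pair $r$ of group $i$ has posterior mean contribution at least $q\pi_r|t_{i+1}-t_i|/(4k)$. Anchors $0$ and $k$ contribute at least $|t_k-t_0-a|/(16k^2)$.

For small $c$, Lemma 11 applies with $\theta=1/k$, because $nq\theta^2\asymp n\epsilon^{2+p/\beta}$. Its exceptional probability tends to zero, since $m\gtrsim k$ and $nqm=n/(8k)$. Outside the exceptional event, the posterior mean of the sum in (14) is at least

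$$
\frac1{256k^2}\Big(\sum_{i<k}|t_{i+1}-t_i|+|t_k-t_0-a|\Big)\ge\frac a{256k^2}.
$$

Thus $\mathcal R_n\gtrsim n^{-2\beta/(2\beta+p)}$.

**Step 4: part (ii) when $p>2\beta$.** Divide $\mathcal X$ into $N^p$ equal cubic cells, where $N=2\lceil n^{1/p}\rceil$, and put $\epsilon=N^{-\beta}$. The core of a cell is the concentric cube with a quarter of its side. The shell is the part outside the concentric cube with half its side. Let $\chi_r$ be a rescaled copy of a fixed smooth bump, equal to 1 on the core of cell $r$ and to 0 on its shell and outside the cell.

Let $X$ be uniform on the union of all cores and shells. For independent uniform signs $\sigma_r$, set

$$
g^*(x)=x_1+\epsilon\sum_r\sigma_r\chi_r(x),\qquad T=2e^{-g^*(X)},\qquad C=2 .
$$

The Hölder norm of $g^*$ is bounded. On the support of $X$, $g^*(x)-x_1\in\{0,\pm\epsilon\}$, so $g^*(X)$ has a bounded density. Also, $P(Y=2)\ge1/3$ for large $n$. We have $PR(g^*)=0$, so $g^*$ is a minimizer. Since $S\le1$,

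$$
PR(g)\ge E\big[I\{g^*(X)>\max(0,g^*(\tilde X))\}\,h\{g(\tilde X)-g(X)\}\big]. \tag{15}
$$

Take $x$ in the core of cell $r$ with $x_1>2\epsilon$, and $x'$ in any shell with $|x_1'-x_1|<\epsilon$. In (15), this pair is charged $h\{g(x')-g(x)\}$ if $\sigma_r=1$, and $h\{g(x)-g(x')\}$ if $\sigma_r=-1$. The two charges sum to 1. With probability $(1-N^{-p})^n\ge1/2$, cell $r$ contains no observation, and then $\sigma_r$ is uniform given the data. So the expected charge is at least $1/4$ for every estimator.

Such pairs $(x,x')$ have total probability $\gtrsim\epsilon$. For $p\ge2$, this holds because the shells occupy a fixed fraction of every section $\{x_1'=t\}$. For $p=1$, we have $\beta<1/2$, so the window of width $2\epsilon$ contains many whole cells. Hence $\mathcal R_n\gtrsim\epsilon\asymp n^{-\beta/p}$. ∎
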